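\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\reals}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\cd}{{\mathcal D}}
\newcommand{\cn}{{\mathcal N}}
\DeclareMathOperator{\sign}{sign}

\title{A Short Proof that Most ReLU Networks Suffer from\\ $\ell^2$ Adversarial Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Daniely and Schacham showed that in a random ReLU network with rapidly shrinking layers, gradient flow from an example $x\in\reals^d$ changes the sign of the output within length $\tilde O(\|x\|/\sqrt d)$. We give a short proof, by induction on the depth. It rests on one observation: freezing the gates of the last hidden layer turns a random network into a multiple of a random network with one layer fewer. The proof also covers layers that do not shrink, and gives the optimal length.
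\end{abstract}

\section{Introduction}

The prediction of a neural network can often be reversed by a tiny change to its input~\cite{szegedy}, and following the gradient is usually enough to find such a change~\cite{goodfellow}. \citet{ds} proved that this is the typical behavior of constant depth ReLU networks with Gaussian weights, when each layer is much narrower than the one before it.

In this paper we give a simpler proof of their theorem. Fix an example $x_0$, and keep each neuron of the last hidden layer in the state, on or off, that it has at $x_0$. The last two weight matrices then multiply out to a single vector. By a sign symmetry this vector is \emph{exactly} Gaussian, up to a scalar close to $1$, so we are left with a random network of smaller depth. Near $x_0$ few neurons change their state, so the freezing hardly affects the gradient. By induction the network is almost linear near $x_0$, and for almost linear functions the theorem is immediate.

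The only estimates we need are Markov's inequality and the textbook bound on the expected norm of a Gaussian matrix.

\subsection{Related Work}

The proof of \citet{ds} is the shortest one we know for their theorem. Its core is a lower bound on the least singular value that holds simultaneously for the exponentially many submatrices formed by a constant fraction of the columns of a weight matrix. This bound is obtained from a large deviation estimate for order statistics, a union bound over a net, and convex separation. A second argument uses concentration to follow the example through the layers. We replace both arguments by the sign symmetry of lemma~\ref{lem:merge}. From their proof we keep the bound on spectral norms, and its use in counting the neurons that change state. Their proof also passes through a statement that assumes a last hidden layer of width $\omega(\ln d)$ \cite[Theorem 3.3]{ds}. We work directly with width $\omega(1)$, as their main theorem requires.

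Later papers allow more general widths, with longer proofs. Following a suggestion of \citet{goodfellow}, \citet{bcgt} proved that random networks of depth two are almost linear near an example, and deduced that one gradient step suffices. \citet{bbc} extended this to constant depth, using nets over the images of a ball at several layers. They need the smallest width to be at least polylogarithmic in the largest. The route through near-linearity is due to these papers; our contribution is a quick way to establish it. \citet{mw} remove the relations between the widths by Gaussian conditioning. They study one step along the initial gradient, rather than the flow.

For convolutional networks, \citet{d25} derives the existence of adversarial examples from isoperimetry. That argument is simple, but it does not show that an algorithm finds them. \citet{dm} prove that the gradient is stable using spectral norms, as we do, for smooth activations that exclude the ReLU. Lower bounds on the distance to an adversarial example in random networks appear in~\cite{dkl}.

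Lastly, our ingredients have their own history. That sign symmetry makes the gates at a fixed input behave like independent coins was shown by \citet[Proposition 2]{hn}, and is used in~\cite{bbc}. Absorbing a layer with fixed gates into the next one is familiar from depth lower bounds (e.g.~\cite{safran}), and counting gate changes is standard in the study of over-parameterized networks (e.g.~\cite{als}). What we have not seen elsewhere is the resulting induction, in which the frozen network is itself a random network, so that only one hidden layer is ever analyzed.

\section{Preliminaries}

\paragraph{Neural Networks}
A network of depth $t$ has weights $\vec W=(W_1,\ldots,W_t)$, with $W_j\in\reals^{d_{j+1}\times d_j}$, $d_1=d$ and $d_{t+1}=1$. It computes
\[
h(x)=W_t\,\sigma(W_{t-1}\cdots\sigma(W_1x)\cdots),
\]
where $\sigma(z)=\max(z,0)$ acts on each coordinate.

\paragraph{Random Weights}
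As in \cite{ds}, the weights are \emph{random} if all entries are independent centered Gaussians, with a common positive variance within each matrix. We call them \emph{normalized} if this variance is $1/d$ for $W_1$ and $2/d_j$ for $W_j$, $j\ge2$.

\paragraph{Gradient flow}
Since $h$ has kinks, we spell out what its gradient flow is. A \emph{gradient} of $h$ at $x$ is any vector
\[
p=(W_tD_{t-1}W_{t-1}\cdots D_1W_1)^\top ,
\]
where the $D_j$ are diagonal matrices of \emph{gates}. The gate of a neuron is $1$ if its input at $x$ is positive, $0$ if it is negative, and either value if it is zero. Note that $h(x)=p^\top x$. Let $\partial h(x)$ be the convex hull of the gradients at $x$; away from the kinks it is $\{\nabla h(x)\}$. With $y=\sign(h(x_0))$, a \emph{gradient flow} from $x_0$ is a Lipschitz curve $\gamma:[0,\infty)\to\reals^d$ such that $\gamma(0)=x_0$ and $\gamma'(s)\in-y\,\partial h(\gamma(s))$ for almost every $s$. This includes every solution of $\gamma'=-y\nabla h(\gamma)$, as well as curves that slide along a kink. Our results hold for all of these curves.\footnote{At least one exists. A differential inclusion has a global solution if its right hand side is bounded and upper semicontinuous, with non-empty compact convex values \cite[Chapter 2]{ac}. Here upper semicontinuity holds because $\partial h(x')\subseteq\partial h(x)$ for $x'$ close to $x$. The proofs below do not use this fact.}

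\paragraph{Convention}
Asymptotics are for $d\to\infty$. As in \cite{ds}, the depth $t$ is a constant. We write $o_P(1)$ for a random variable that tends to $0$ in probability, and $O_P(1)$ for one that is bounded in probability. The closed Euclidean ball of radius $R$ around $x$ is $B(x,R)$, and matrix norms are spectral.

\section{Results}

\subsection{Result for Gradient Flow}

Our assumption on the widths is
\begin{equation}\label{eq:widths}
d_{j+1}=O(d_j)\ \text{ for } 1\le j<t,\qquad\text{and}\qquad d_t=\omega(1).
\end{equation}

\begin{theorem}\label{thm:main}
Let $\vec W$ be random weights satisfying \eqref{eq:widths}, let $x_0\in\reals^d\setminus\{0\}$, and let $r=\omega(1)$. W.p.\ $1-o(1)$, $h(x_0)\ne0$ and every gradient flow from $x_0$ reaches a point where $h$ has the opposite sign within length $r\|x_0\|/\sqrt d$.
\end{theorem}

The main theorem of \citet[Theorem 3.1]{ds} is the case $d_{j+1}=o(d_j)$ and $r=\sqrt{\ln d}$. Their corollary for input distributions follows as well. Indeed, by homogeneity of $h$ and rotation invariance of $W_1$, the failure probability is the same for all $x_0\ne0$. Fubini's theorem and Markov's inequality then give:

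\begin{corollary}
Let $\vec W$ and $r$ be as above, and let $\cd$ be a distribution on $\reals^d\setminus\{0\}$. W.p.\ $1-o(1)$ over $\vec W$, the examples $x_0$ that satisfy the conclusion of theorem~\ref{thm:main} have $\cd$-measure $1-o(1)$.
\end{corollary}

\subsection{Results on Merging Layers and Near-Linearity}

We first state the observation that drives the induction. For $t\ge2$ put $k=d_t$, and write
\begin{equation}\label{eq:top}
h(x)=\sum_{i=1}^k w_i\,\sigma(z_i(x)),\qquad z_i(x)=v_i^\top a(x).
\end{equation}
Here $w_i$ are the entries of $W_t$, $v_i^\top$ are the rows of $W_{t-1}$, and $a(x)=\sigma(W_{t-2}\cdots\sigma(W_1x)\cdots)$, with $a(x)=x$ if $t=2$. Let $\xi_i\in\{0,1\}$ be the gate of the $i$'th neuron at a fixed example $x_0$, with ties broken by the sign of $w_i$. That is, $\xi_i=1$ if and only if $z_i(x_0)>0$, or $z_i(x_0)=0$ and $w_i>0$. Freezing these gates turns $h$ into the function $x\mapsto(\sum_i\xi_iw_iv_i)^\top a(x)$.

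\begin{lemma}\label{lem:merge}
For normalized random weights of depth $t\ge2$ we can write $\sum_i\xi_iw_iv_i=\lambda v$, where $(W_1,\ldots,W_{t-2},v^\top)$ are normalized random weights of depth $t-1$, and $\lambda\ge0$ satisfies $\E(\lambda^2-1)^2=5/k$.
\end{lemma}

Applying the lemma once for each layer shows that the gradient is almost constant around $x_0$.

\begin{theorem}\label{thm:linear}
Let $\vec W$ be normalized random weights satisfying \eqref{eq:widths}, let $\|x_0\|=\sqrt d$, and let $0<R=o(\sqrt{d_t})$. Then
\begin{enumerate}
\item[(a)] $h(x_0)$ converges in distribution to $\cn(0,1)$.
\item[(b)] There are a random unit vector $u$ and a random $\epsilon=o_P(1)$ such that $\partial h(x)\subseteq B(u,\epsilon)$ for all $x\in B(x_0,R)$.
\end{enumerate}
\end{theorem}

\section{Proofs}

\subsection{Preliminaries}

By Markov's inequality, a non-negative random variable is $O_P(1)$ if its mean is $O(1)$, and is $o_P(1)$ if its mean is $o(1)$. Recall also that $O_P(1)\cdot o_P(1)=o_P(1)$. We quote one result.

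\begin{theorem}[E.g.\ Theorem 5.32 in \cite{vershynin}]\label{thm:norm}
An $m\times n$ matrix $G$ of independent standard Gaussians satisfies $\E\|G\|\le\sqrt m+\sqrt n$.
\end{theorem}

\subsection{Proof of Lemma \ref{lem:merge}}

Condition on $W_1,\ldots,W_{t-2}$, so that $a(x_0)$ is fixed. Let $\tau_i=\sign(w_i)$ and $v_i'=\tau_iv_i$. By the symmetry of the Gaussian distribution, the $3k$ variables $\tau_i,|w_i|,v_i'$ are independent, $\tau_i$ is a uniform sign, and $v_i'$ is distributed as $v_i$. Changing $\tau_i$ while keeping the other variables fixed negates both $w_i$ and $v_i$. This toggles $\xi_i$ and no other gate. Hence $\xi_1,\ldots,\xi_k$ are independent fair bits, independent of all the $|w_j|$ and $v_j'$.

The vector $c=(\xi_i|w_i|)_{i\le k}$ is therefore independent of $(v_i')_{i\le k}$. Write $c=\lambda e$, where $\lambda=\|c\|$ and $e$ is a unit vector (a fixed one if $c=0$). Then
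\[
\sum_i\xi_iw_iv_i=\sum_ic_iv_i'=\lambda v,\qquad\text{where } v=\sum_ie_iv_i' .
\]
Given $c$, the vector $v$ is a combination of i.i.d.\ centered Gaussian vectors with $\sum_ie_i^2=1$, so it is distributed as a row of $W_{t-1}$. This distribution does not depend on $W_1,\ldots,W_{t-2}$, so $v$ is independent of them. Finally, $\lambda^2=\sum_i\xi_iw_i^2$ is a sum of $k$ independent terms, each with mean $1/k$ and variance $5/k^2$. \qed

\subsection{Proof of Theorem \ref{thm:linear}}

We use induction on $t$. If $t=1$ then $h(x_0)=W_1x_0\sim\cn(0,1)$, and the only gradient is $W_1^\top$. Since $\E(\|W_1\|^2-1)^2=2/d$, we can take $u=W_1^\top/\|W_1\|$ and $\epsilon=|\|W_1\|-1|$.

Let $t\ge2$. Take $\lambda=1+o_P(1)$ and $v$ from lemma~\ref{lem:merge}, and let $\tilde h(x)=v^\top a(x)$. This is a normalized random network of depth $t-1$. As $d_{t-1}=\Omega(d_t)$, the induction hypothesis applies to it with the same $R$, and supplies a unit vector $u$ and an error $\tilde\epsilon=o_P(1)$. Part (a) follows from $h(x_0)=\lambda\tilde h(x_0)$.

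For part (b), let $L=\prod_{j<t}\|W_j\|$. By theorem~\ref{thm:norm} and \eqref{eq:widths}, $L=O_P(1)$. Let $p$ be a gradient of $h$ at a point $x\in B(x_0,R)$. In the notation of \eqref{eq:top},
\[
p=J^\top\sum_i\theta_iw_iv_i ,
\]
where $\theta_1,\ldots,\theta_k$ are the gates of the last hidden layer at $x$, and $J=D_{t-2}W_{t-2}\cdots D_1W_1$ (the identity if $t=2$). The vector $\tilde p=J^\top v$ is a gradient of $\tilde h$ at $x$. Let $S=\{i:\theta_i\ne\xi_i\}$. Using $\|W_{t-1}J\|\le L$ and then Cauchy--Schwarz,
\begin{equation}\label{eq:error}
\|p-\lambda\tilde p\|=\Big\|J^\top\sum_i(\theta_i-\xi_i)w_iv_i\Big\|
\le L\Big(\sum_{i\in S}w_i^2\Big)^{1/2}
\le L\Big(\frac{|S|}{k}\,M\Big)^{1/4},
\end{equation}
where $M=k\sum_{i=1}^kw_i^4$. As $\E M=12$, we have $M=O_P(1)$.

It remains to bound $|S|$. Let $\delta=(R^2/k)^{1/4}=o(1)$, and let $F$ be the fraction of indices $i$ with $|z_i(x_0)|\le\delta$. Each $z_i(x_0)$ is distributed as $\tilde h(x_0)$, so part (a) of the induction hypothesis gives $\E F=\Pr(|\tilde h(x_0)|\le\delta)=o(1)$. If $i\in S$ then $z_i(x)z_i(x_0)\le0$, so either $|z_i(x_0)|\le\delta$ or $|z_i(x)-z_i(x_0)|>\delta$. Since $z=(z_1,\ldots,z_k)$ is $L$-Lipschitz,
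\begin{equation}\label{eq:count}
\frac{|S|}{k}\le F+\frac{\|z(x)-z(x_0)\|^2}{k\delta^2}\le F+\frac{L^2R^2}{k\delta^2}=F+L^2\delta^2 .
\end{equation}
Combining \eqref{eq:error} and \eqref{eq:count},
\[
\|p-u\|\le\|p-\lambda\tilde p\|+\lambda\|\tilde p-u\|+|\lambda-1|
\le L\big((F+L^2\delta^2)M\big)^{1/4}+\lambda\tilde\epsilon+|\lambda-1| .
\]
The right hand side is $o_P(1)$ and depends on neither $x$ nor $p$; we take it as $\epsilon$. The ball $B(u,\epsilon)$ is convex, so it contains $\partial h(x)$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

Multiplying a weight matrix by a positive constant changes only the speed of the flows. Multiplying $x_0$ by $\alpha>0$ replaces each flow $\gamma(s)$ by $\alpha\gamma(s/\alpha)$. We may therefore assume that the weights are normalized and that $\|x_0\|=\sqrt d$. Apply theorem~\ref{thm:linear} with $R=\min(r,d_t^{1/4})$. As $R\to\infty$, w.p.\ $1-o(1)$ we have
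\[
\epsilon\le\frac14\qquad\text{and}\qquad 0<|h(x_0)|<\frac{R}{16},
\]
and we assume this from now on.

For $x\in B(x_0,R)$, the segment from $x_0$ to $x$ splits into finitely many pieces, on each of which the gates can be kept constant. On each piece $h$ agrees with a linear function whose coefficient vector is a gradient of $h$, and so lies in $B(u,\epsilon)$. Summing over the pieces,
\begin{equation}\label{eq:linear}
|h(x)-h(x_0)-u^\top(x-x_0)|\le\epsilon\|x-x_0\| .
\end{equation}

Let $\gamma$ be a gradient flow from $x_0$, and let $y=\sign(h(x_0))$. While $\gamma$ is in $B(x_0,R)$, its velocity is within $\epsilon$ of $-yu$, so $\|\gamma'\|\le1+\epsilon$ and $yu^\top\gamma'\le-(1-\epsilon)$. In particular, up to time $R/2$ the flow stays in the ball and has length less than $R\le r$. By \eqref{eq:linear}, for $s\le R/2$,
\begin{equation}\label{eq:descent}
y\,h(\gamma(s))\le|h(x_0)|-(1-\epsilon)s+\epsilon(1+\epsilon)s\le|h(x_0)|-(1-3\epsilon)s .
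\end{equation}
The right hand side is negative for every $s\in[R/4,R/2]$. \qed

\medskip
Two more conclusions can be read off this computation, in the same normalization and on the same event.

\paragraph{Gradient descent}
Let $x_{m+1}=x_m-\eta yp_m$, with $p_m\in\partial h(x_m)$ and any step size $0<\eta\le R/2$. Let $\gamma$ be the polygonal path with $\gamma(m\eta)=x_m$. Until it first leaves the ball, its velocity is again within $\epsilon$ of $-yu$, so \eqref{eq:descent} holds for it. Some multiple of $\eta$ lies in $[R/4,R/2]$, so an iterate has the opposite sign within length $R$. For $\eta\ge R/4$ this takes a single step.

\paragraph{Optimality}
By \eqref{eq:linear}, $h$ has no zero at distance less than $\frac{1}{1+\epsilon}|h(x_0)|$ from $x_0$. By \eqref{eq:descent}, the flow meets a zero within length $\frac{1+\epsilon}{1-3\epsilon}|h(x_0)|$. Its path to the decision boundary is thus the shortest possible up to a factor of $1+o_P(1)$, and the length of this path converges in distribution to $|\cn(0,1)|$. In particular, theorem~\ref{thm:main} fails for bounded $r$.

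\section{Open Question}

The assumption $d_{j+1}=O(d_j)$ is what lets us bound the effect of the lower layers by a product of spectral norms. It would be interesting to know whether the same induction can prove theorem~\ref{thm:main} assuming only that all widths tend to infinity. For a single gradient step, this generality was reached in~\cite{mw}.

\end{document}
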